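# Beyond the Smallest Eigenvalue: The Width Needed for Neural Collapse in Three-Layer Random Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Ling proved that neural collapse ($\mathcal{NC}$) occurs in a three-layer ReLU network once its random first layer has width of order $\|X\|^4\lambda^{-2}N\log N$. Here $N$ is the sample size and $\lambda$ is the smallest eigenvalue of the kernel matrix. We determine how far this result can be improved. For every dataset without nearly antipodal pairs, we identify up to logarithmic factors the width at which the random features reach full rank. It is $N+\Delta$, where $\Delta$ is the largest number of independent linear relations among the points of a ball, divided by the radius of the ball. For a fixed number of separated classes and generic norms, this is also the width needed for $\mathcal{NC}$. We then show that the best power of $1/\lambda$ is exactly $1/3$. Width $N\lambda^{-1/3}\log N$ suffices for data without nearly antipodal pairs, and an explicit dataset needs width $N(\lambda\log N)^{-1/3}$. Finally, we find the sharp width threshold for tightly clustered Gaussian mixtures. It increases with the signal-to-noise ratio (SNR).

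## 1 Introduction

Classifiers that are trained past zero training error often develop a rigid geometry in their last layer. Papyan, Han and Donoho [PHD20] named it neural collapse. For a network $x\mapsto W^\top h(x)$ and $K$ classes of $n$ samples each, it has three parts:

- $\mathcal{NC}_1$: all samples of a class have the same feature vector;
- $\mathcal{NC}_2$: the centered class features form a regular simplex;
- $\mathcal{NC}_3$: the classifier $W$ is aligned with this simplex.

Most explanations treat the features as free variables [MPP22, FHLS21, ZDZ+21, DTNH24], so the input data play no role. Results that keep the data include [JSWM24, WM25, MZV25], which study training dynamics. Hong and Ling [HL24] asked when a shallow network can realize the collapsed minimizer on a given dataset.

For three layers, Hong and Ling draw the first layer at random and freeze it. Let $N=Kn$. Their Theorem 2.5 states that, for pairwise non-parallel unit vectors, $\mathcal{NC}$ occurs with high probability if the width of this layer satisfies
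$$
d_1\gtrsim \frac{\|X\|^4}{\lambda^2}\,N\log N .\tag{1.1}
$$
The proof shows that the random feature matrix has rank $N$.

Two better conditions for full rank are known. Truncation and the matrix Chernoff inequality give $N/\lambda$ up to logarithms; see [NMM21]. The closest work to ours is by Becchetti, Russo and Skorupinski [BRS26]. They show that width of order $N/\theta$ suffices when all pairwise angles lie in $[\theta,\pi-\theta]$, for a class of activations that includes ReLU. Without nearly antipodal pairs this gives $N\lambda^{-1/2}$. Their bound is optimal for fixed $\theta$, and in the worst case for bounded $N$. On a given dataset it can be too large by an unbounded factor. Separation of classes by random ReLU layers is studied in [DGJS22, GMS22, LY26].

We address three questions.

*Which property of a given dataset determines the width that it needs?* (Question 1)

The smallest eigenvalue and the smallest angle cannot be the answer. One near-duplicate pair sends both to zero, although a random layer handles such a pair easily.

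*How far can the power of $\lambda$ in (1.1) be lowered?* (Question 2)

The bounds above have powers $2$, $1$ and $1/2$.

*Does a high SNR reduce the width that is needed?* (Question 3)

For two-layer networks, [HL24] shows that clustering favors $\mathcal{NC}$.

Our contributions are as follows. (a) We give upper and lower bounds for each individual dataset in terms of its local linear relations. They match up to logarithms under the conditions in the abstract. (b) We show that the optimal power is $1/3$. (c) For tightly clustered Gaussian mixtures we find the threshold with its constant, and the answer to Question 3 is no.

### 1.1 Notation

We write $t_+=\max\{t,0\}$, applied entrywise, and $\hat x=x/\|x\|$. The operator norm of $X$ is $\|X\|$. The identity and all-ones matrices are $I_n$ and $J_n$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. We assume $N\ge16$.

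### 1.2 Organization

Section 2 states the theorems, and Section 3 compares them with earlier bounds on examples. Section 4 contains the proofs. Two auxiliary lemmas are proved in Section 5.

## 2 Preliminaries and main theorems

Let $X=[X_1,\dots,X_K]\in\mathbb R^{d\times N}$ have nonzero, pairwise non-parallel columns $x_1,\dots,x_N$. Let $W_1\in\mathbb R^{d\times d_1}$ have i.i.d. standard Gaussian entries; its scale does not matter. Put
$$
\Phi=[\Phi_1,\dots,\Phi_K]=(W_1^\top X)_+,\qquad H=(W_2^\top\Phi)_+\in\mathbb R^{D\times N}.
$$
With $W_1$ frozen, one minimizes over $(W,W_2)$ the cross-entropy or $\ell_2$ risk of $W^\top H$ plus $\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2$. We assume that $D\ge K$. We also assume that $\lambda_W\lambda_H$ is small enough for the minimizer over all $H\geq 0$ to be nonzero. By [HL24, Theorem 2.1] and the discussion that follows it, a global minimizer is then collapsed exactly under the following condition.

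**Definition 2.1 (Neural collapse occurs).** $\mathcal{NC}$ occurs if for each $k$ there is $\beta_k\in\mathbb R^{d_1}$ with
$$
\Phi_k^\top\beta_k=\mathbf 1_n,\qquad \Phi_l^\top\beta_k\le0\quad(l\ne k).\tag{2.1}
$$

If $\operatorname{rank}\Phi=N$, then $\mathcal{NC}$ occurs for every labeling. Our lower bounds concern a random first layer, as in (1.1). A trained layer can interpolate with far fewer neurons [BELM20].

### 2.1 $\mathcal{NC}$ with general data

For an index set $S$, let $\operatorname{null}(S)=|S|-\dim\operatorname{span}\{x_j:j\in S\}$. Define
$$
B(i,\theta)=\{j:\|\hat x_j-\hat x_i\|\le\theta\},\qquad
\Delta(X)=\max_{i,\ \theta>0}\frac{\operatorname{null}(B(i,\theta))}{\theta},\qquad
\gamma=\min_{i,j}\|\hat x_i+\hat x_j\|.
$$
One can compute $\Delta(X)$ by sorting and Gaussian elimination. The number $\gamma\in(0,2]$ is small only if two points are nearly antipodal. For data with nonnegative entries, such as images, $\gamma\ge\sqrt2$.

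**Theorem 2.1 (Width for general datasets).** Let $0<\delta<1$.

(a) With probability at least $1-\delta$, $\Phi$ has rank $N$ and $\mathcal{NC}$ occurs, provided that
$$
d_1\ge C\Big(\Delta(X)+\frac N\gamma\Big)\log N\,\log\log N\,\log\frac N\delta .
$$

(b) For every $d_1$, we have $\mathbb P(\operatorname{rank}\Phi=N)\le Cd_1\sqrt{\log N}/\Delta(X)$.

(c) Fix the directions $\hat x_i$ and the labels. For Lebesgue-almost all norms $(\|x_i\|)_{i\le N}$, the probability of $\mathcal{NC}$ is zero if $d_1<n$, and it is always at most
$$
Cd_1\sqrt{\log N}\big/\max_k\Delta(X_k).
$$

Suppose that $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$. By (a) and (b), the width needed for full rank is $N+\Delta(X)$ up to logarithms. Suppose also that normalized points of different classes are at least $\gamma_0$ apart. Then $\Delta(X)\le\max_k\Delta(X_k)+N/\gamma_0$. For fixed $K$ and generic norms, (a) and (c) then give the same answer for $\mathcal{NC}$ itself. This answers Question 1, with no dependence on the dimension.

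The lower bounds are elementary. A neuron is linear on any ball that its hyperplane misses, so it preserves all linear relations there. The main work is the upper bound, which shows that this is essentially the only obstruction.

### 2.2 $\mathcal{NC}$ and the smallest eigenvalue

For unit vectors $x_i$, let
$$
H_\infty=\mathbb E_{w\sim\mathcal N(0,I_d)}\,(X^\top w)_+(X^\top w)_+^\top,\qquad \lambda=\lambda_{\min}(H_\infty)\in(0,1/2].
$$
This is the matrix in [HL24, Theorem 2.5]. The constant $\sqrt{2/\pi}$ subtracted there is twice the mean of a feature, so it leaves the second moments unchanged.

**Theorem 2.2 (The optimal power is $1/3$).** Let the $x_i$ be unit vectors and $0<\delta<1$.

(a) With probability at least $1-\delta$, $\Phi$ has rank $N$ and $\mathcal{NC}$ occurs, provided that
$$
d_1\ge CN\Big(\lambda^{-1/3}+\frac1{\max\{\gamma,\sqrt\lambda\}}\Big)\log\frac N\delta .
$$

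(b) For every value of $\gamma$, the same holds if $d_1\ge CN^5\lambda^{-1/3}\log(N/\delta)$.

(c) Let $N\ge C$ be divisible by $4$ and let $0<\lambda_0\le c/\log N$. There is a balanced two-class dataset with $\gamma\ge\sqrt2$ and $\lambda\ge\lambda_0$ that has the following property. If
$$
d_1\le cN(\lambda_0\log N)^{-1/3},
$$
then with probability at least $1-e^{-cN}$ no affine hyperplane strictly separates the columns of $\Phi_1$ from those of $\Phi_2$. In particular, $\mathcal{NC}$ fails.

Part (a) improves (1.1) on every dataset. For $\gamma\ge\gamma_0$ and $\delta=N^{-2}$ it replaces $\|X\|^4\lambda^{-2}$ by $\lambda^{-1/3}$. By (c), this is optimal jointly in $N$ and $\lambda$ up to a factor $(\log N)^{4/3}$.

Part (b) attains the power $1/3$ under exactly the hypotheses of [HL24]. Letting $\lambda_0\to0$ in (c) rules out every smaller power, whatever the factor depending on $N$. This answers Question 2.

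### 2.3 $\mathcal{NC}$ and SNR

Now let $x_{ki}=\mu_k+\sigma z_{ki}$, with $\sigma>0$, unit vectors $\mu_k$, and independent $z_{ki}\sim\mathcal N(0,I_d)$. We take $d<n$, where two-layer networks almost surely do not collapse [HL24, Theorem 2.2(c)]. Put
$$
\tau=\sigma\sqrt{2d\log n},\qquad \omega=\mathbb P_{g\sim\mathcal N(0,1)}(|g|\le\tau),\qquad
d_*=\max\Big\{\frac{n-d}{\omega},\ \frac{2n}{1+\omega}\Big\}.
$$

**Theorem 2.3 (Sharp threshold for Gaussian mixtures).** Fix $K\ge2$ and $c_0,\varepsilon\in(0,1)$. Let $n\to\infty$ with
$$
d/\log^3n\to\infty,\qquad d\le(1-c_0)n,\qquad \tau\le1/c_0,\qquad \langle\mu_k,\mu_l\rangle\le1-c_0\quad(k\neq l).
$$
The probability of $\mathcal{NC}$ tends to $0$ if $d_1\le(1-\varepsilon)d_*$, and to $1$ if $d_1\ge(1+\varepsilon)d_*$.

The threshold increases strictly with the SNR $1/\sigma$, and as $\tau\to0$,
$$
d_*\sim\frac{\sqrt\pi\,(n-d)}{2\sigma\sqrt{d\log n}} .
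$$
This answers Question 3 for exact collapse; we make no such claim for approximate collapse. For large $\tau$ the threshold is close to $n=N/K$. So $\mathcal{NC}$ can occur at widths where $\Phi$ cannot have rank $N$.

## 3 Examples

**Evenly spread data.** Take $N$ unit vectors in the positive octant of $\mathbb R^3$ with pairwise distances $\gtrsim N^{-1/2}$. A ball of radius $\theta$ has nullity $\lesssim N\theta^2$, so $\Delta\lesssim N$. Also $\|X\|^2\ge N/3$, and $\lambda\le\frac12\min_{i\ne j}\|x_i-x_j\|^2\lesssim1/N$. Up to logarithms, the sufficient conditions ask for the following widths.

| Condition | Width |
|---|---|
| (1.1) | at least $N^5$ |
| matrix Chernoff | at least $N^2$ |
| [BRS26] | $N^{3/2}$ |
| Theorem 2.1 | $N$ |

**Near-duplicates.** Add to a fixed dataset a point that tends to $x_1$. The first three bounds diverge. Small balls contain at most two points and have nullity zero, so $\Delta$ stays bounded.

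**Logarithms are needed on both sides.** For $N$ equally spaced points on a quarter circle, $\Delta\asymp N$. Full rank requires each of $\lfloor N/3\rfloor$ disjoint consecutive triples to be cut by a neuron. By coupon collecting, this takes $\gtrsim N\log N$ neurons. In Theorem 2.3, on the other hand, $\Delta(X_k)\asymp(n-d)/(\sigma\sqrt d)$, so the factor $\sqrt{\log N}$ in Theorem 2.1(c) is attained as $\tau\to0$. We do not know the best logarithmic factor in Theorem 2.1(a).

## 4 Proofs

### 4.1 The probability that a neuron raises the rank

Rescaling the points does not change the rank, so we assume $\|x_i\|=1$. Put $f_v(w)=\sum_jv_j\langle w,x_j\rangle_+$. For a subspace $V\subset\mathbb R^N$, let
$$
p(V)=\mathbb P_{w\sim\mathcal N(0,I_d)}\big(f_v(w)\ne0\text{ for some }v\in V\big).
$$
As in [BRS26], we reveal the neurons one at a time. If the rows seen so far have kernel $V$, the next row lowers its dimension with probability $p(V)$. If $p(V)\ge\dim V/\Lambda$, each row thus multiplies the expected dimension by at most $1-1/\Lambda$. Hence
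$$
p(V)\ge\frac{\dim V}{\Lambda}\ \text{ for all }V\quad\Longrightarrow\quad\mathbb P(\operatorname{rank}\Phi<N)\le Ne^{-d_1/\Lambda}.\tag{4.1}
$$
The argument of [BRS26] bounds $p(V)$ by crossing a single hyperplane $x_j^\perp$. We follow a whole random circle, in the spirit of Crofton's formula, and use the linear relation forced by each run of crossings.

**Null chambers.** A chamber is a component of $\mathbb R^d\setminus\bigcup_jx_j^\perp$. On a chamber, $f_v$ is linear with gradient $\sum_{j:\langle w,x_j\rangle>0}v_jx_j$. Call the chamber *null* if this gradient vanishes for all $v\in V$. In any other chamber, the common zeros of the $f_v$ lie in a hyperplane. So the null chambers have total Gaussian measure $1-p(V)$.

Let $w,w'$ lie in null chambers, and let $T$ be the set of $j$ for which $\langle w,x_j\rangle$ and $\langle w',x_j\rangle$ differ in sign. Subtracting the gradients gives
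$$
\sum_{j\in T}\operatorname{sign}(\langle w',x_j\rangle)\,v_jx_j=0\qquad\text{for all }v\in V.\tag{4.2}
$$

**A random circle.** Let $w(t)=w_0\cos t+w_1\sin t$ for $t\in\mathbb R/2\pi\mathbb Z$, where $w_0,w_1$ are independent standard Gaussian vectors. Put $\zeta_j=(\langle w_0,x_j\rangle,\langle w_1,x_j\rangle)\in\mathbb R^2$. The function $\langle w(t),x_j\rangle$ changes sign at two antipodal times, which we call the *crossings* of $j$. The distance $\alpha_{ij}$ from a crossing of $i$ to the nearest crossing of $j$ equals the angle between the lines $\mathbb R\zeta_i$ and $\mathbb R\zeta_j$.

Let $U$ be the set of $t$ for which $w(t)$ is not in a null chamber. It contains all crossings and is a finite union of closed arcs, some of which may be points. Each $w(t)$ is standard Gaussian, so the length of $U$ satisfies
$$
\mathbb E|U|=2\pi p(V).\tag{4.3}
$$
Let $I$ be a component of $U$ with $|I|<\pi$, and let $T_I$ be the set of indices with a crossing in $I$. Each of them has exactly one crossing there. Comparing times just before and just after $I$ shows that (4.2) holds with $T=T_I$.

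**Distances between crossings.** Let $s_{ij}=\sqrt{1-\langle x_i,x_j\rangle^2}$. Fix $i$. For $j\neq i$ write $x_j=\langle x_i,x_j\rangle x_i+s_{ij}z_j$ with a unit vector $z_j\perp x_i$. Rotate $\mathbb R^2$ so that $\zeta_i=(R,0)$ with $R>0$. Then
$$
\zeta_j=\big(\langle x_i,x_j\rangle R+s_{ij}h_j,\ s_{ij}g_j\big).
$$
Here $R$, $(h_j)_j$ and $(g_j)_j$ are independent, and the last two are centered Gaussian vectors with unit variances. Since $\tan t\le2t$ on $[0,1]$,
$$
\alpha_{ij}\le t\le1\quad\Longrightarrow\quad|g_j|\le\frac{2t(R+|h_j|)}{s_{ij}}.\tag{4.4}
$$
In particular, for all $t>0$,
$$
\mathbb P(\alpha_{ij}\le t)\le Ct/s_{ij}.\tag{4.5}
$$

**Proposition 4.1.** Let $\nu_i(\theta)=\operatorname{null}\{j:s_{ij}\le\theta\}$. For $1/2\le q<1$, put
$$
\Lambda_q=N+\max_i\Big(\frac1{1-q}\sum_{a=0}^\infty\big(2^a\nu_i(2^{-a})\big)^q\Big)^{1/q}.
$$
Then $p(V)\ge c\dim V/\Lambda_q$ for every subspace $V$.

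**Proof.** Fix $i$ and list the points by increasing $s_{ij}$, starting with $x_i$. Let $\mathcal R_i$ index the points that lie in the span of their predecessors. The other points are linearly independent. Therefore
$$
\operatorname{null}(T)\le|T\cap\mathcal R_i|\ \text{ for all }T,\qquad
|\{j\in\mathcal R_i:s_{ij}\le\theta\}|=\nu_i(\theta).\tag{4.6}
$$
Let $M_i(t)=|\{j\in\mathcal R_i:\alpha_{ij}\le t\}|$, and let $\Lambda=C_1\Lambda_q$ for a large absolute constant $C_1$. Call $i$ *good* if $M_i(t)\le\Lambda t$ for all $t\ge0$.

*Step 1: each index is good with probability at least $1/2$.* For integers $a\ge0$ and $l\ge1$, let
$$
G_{a,l}=\{j\in\mathcal R_i:\ 2^{-a-1}<s_{ij}\le2^{-a},\ \lceil R+|h_j|\rceil=l\}.
$$
Then $\mathbb E|G_{a,l}|\le Ce^{-l}\nu_i(2^{-a})$. Condition on $R$ and $(h_j)$, which fixes these sets. For nonempty $G_{a,l}$, let $Y_{a,l}$ be the variable of Lemma 5.1 for the vector $(g_j)_{j\in G_{a,l}}$. By (4.4),
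$$
\sup_{0<t\le1}\frac{M_i(t)}t\le\sum_{a,l}2^{a+2}\,l\,|G_{a,l}|\,Y_{a,l}.
$$
The function $x\mapsto x^q$ is subadditive and concave. So Lemma 5.1 gives
$$
\mathbb E\Big(\sup_{0<t\le1}\frac{M_i(t)}t\Big)^q
\le\frac{15}{1-q}\sum_{a,l}\big(2^{a+2}\,l\,\mathbb E|G_{a,l}|\big)^q\le C\Lambda_q^q .
$$
For $t>1$ we have $M_i(t)\le N\le\Lambda t$, and the case $t=0$ follows by monotonicity. Markov's inequality completes Step 1.

*Step 2: good indices force $U$ to be long.* Let $r=\dim V$. Choose a set $J$ of $r$ coordinates such that $V$ projects onto $\mathbb R^J$. Suppose that a component $I$ of $U$ with $|I|<\pi$ contains a crossing of a good index $i$. The relations (4.2) take arbitrary coefficients on $J\cap T_I$. Together with (4.6), this gives
$$
|J\cap T_I|\le\operatorname{null}(T_I)\le|T_I\cap\mathcal R_i|\le M_i(|I|)\le\Lambda|I|.
$$
If all components are shorter than $\pi$, summing shows that $J$ has at most $\Lambda|U|$ good indices. Otherwise the same bound holds because $\Lambda\ge N$. Taking expectations and using (4.3) gives $r/2\le2\pi\Lambda p(V)$. ∎

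We also need the ReLU case of [BRS26, Lemma 3.2]. We include a proof in our notation.

**Lemma 4.2 ([BRS26]).** If $s_{ij}\ge\theta$ for all $i\ne j$, then $p(V)\ge c\theta$ for every $V\ne\{0\}$.

**Proof.** We may take $V=\mathbb Rv$ and keep only the $k$ points with $v_j\ne0$. Let $t=c\theta/k$. By (4.5), each $i$ satisfies $\min_{j\ne i}\alpha_{ij}>t$ with probability at least $1/2$. Relation (4.2) excludes $T_I=\{i\}$, so a component through a crossing of such an $i$ is longer than $t$. Hence $U$ contains an arc of length $t/2$ that ends at this crossing. These arcs are disjoint for distinct such $i$, so $\mathbb E|U|\ge kt/4$. ∎

### 4.2 Proof of Theorem 2.1: general datasets

**Proof of (a).** If $\langle x_i,x_j\rangle\ge0$, then $\|x_i-x_j\|\le\sqrt2s_{ij}$. Otherwise $\gamma\le\|x_i+x_j\|\le\sqrt2s_{ij}$. Adding a point raises the nullity by zero or one, so
$$
\nu_i(\theta)\le\operatorname{null}(B(i,\sqrt2\theta))+N\,\mathbf 1\{\theta\ge\gamma/\sqrt2\}.\tag{4.7}
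$$
Let $\Delta'=\Delta(X)+N/\gamma\ge N/2$. Then $\nu_i(\theta)\le\min\{N,\sqrt2\Delta'\theta\}$.

Consider the sum in Proposition 4.1. The terms with $2^a\le\Delta'/N$ are bounded by a geometric series with sum $\lesssim(\Delta')^q$. The terms with $2^a>\sqrt2\Delta'$ vanish, because $\nu_i$ is an integer. There remain $O(\log N)$ terms, each at most $(\sqrt2\Delta')^q$. Taking $1-q=1/(2\log\log N)$ gives
$$
\Lambda_q\lesssim\Delta'\log N\log\log N .
$$
Now apply (4.1).

**Proof of (b) and (c).** Say that $w$ *cuts* $S$ if the numbers $\langle w,x_j\rangle$, $j\in S$, do not all have the same sign. If $w$ does not cut $S$, its row of $\Phi$, restricted to $S$, lies in the row space of $(x_j)_{j\in S}$. So the columns of $\Phi$ in $S$ can be independent only if at least $\operatorname{null}(S)$ neurons cut $S$.

Let $S=B(i,\theta)$ with $\theta\le1$, and take $z_j$ as in Section 4.1. If $w$ cuts $S$, then
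$$
|\langle w,x_i\rangle|\le2\theta\max_{j\neq i}|\langle w,z_j\rangle|.
$$
The two sides are independent, so this has probability at most $C\theta\sqrt{\log N}$. The same bound is trivial for $\theta>1$. Markov's inequality, applied to the ball that attains $\Delta(X)$, proves (b).

By Lemma 5.2, for almost all norms $\mathcal{NC}$ almost surely requires $\operatorname{rank}\Phi_k=n$ for all $k$. The argument for (b), applied within each class, then proves (c). ∎

### 4.3 Proof of Theorem 2.2: the power $1/3$

For unit vectors $x,y$, put
$$
\psi_{x,y}(w)=\langle w,y\rangle_+-\mathbf 1\{\langle w,x\rangle>0\}\langle w,y\rangle .
$$
Let $\vartheta\le\frac\pi2\|x-y\|$ be the angle between $x$ and $y$. The function $\psi_{x,y}$ vanishes outside a double wedge of probability $\vartheta/\pi$. On that wedge it is at most $\vartheta$ times the norm of the projection of $w$ onto the plane of $x$ and $y$. This norm is independent of the direction of the projection. Hence
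$$
\mathbb E\psi_{x,y}^2\le2\vartheta^3/\pi\le3\|x-y\|^3.\tag{4.8}
$$

**Proof of (a).** Let $v$ be supported on $B=B(i,\theta)$ and satisfy $Xv=0$. Then $f_v=\sum_{j\in B}v_j\psi_{x_i,x_j}$. Sum the inequality $\lambda\le\mathbb Ef_v^2$ over an orthonormal basis of such $v$. Bessel's inequality and (4.8) give
$$
\lambda\cdot\operatorname{null}(B)\le\sum_{j\in B}\mathbb E\psi_{x_i,x_j}^2\le3N\theta^3 .
$$

Next, $2\lambda\le\mathbb E(\langle w,x_j\rangle_+-\langle w,x_l\rangle_+)^2\le\|x_j-x_l\|^2$ for $j\neq l$. So for $\theta<\sqrt\lambda/2$, the set $\{j:s_{ij}\le\theta\}$ has at most one point near $x_i$ and at most one near $-x_i$. Thus $\nu_i(\theta)=0$ in this range. Together with (4.7), we obtain
$$
\nu_i(\theta)\le N\min\{1,9\theta^3/\lambda\}+N\,\mathbf 1\{2\theta\ge\max\{\gamma,\sqrt\lambda\}\}.
$$
The sum defining $\Lambda_{1/2}$ is now bounded by geometric series. The first term peaks at $2^a\asymp\lambda^{-1/3}$. Therefore
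$$
\Lambda_{1/2}\lesssim N\lambda^{-1/3}+N/\max\{\gamma,\sqrt\lambda\}.
$$
Proposition 4.1 and (4.1) prove (a).

**Proof of (b).** By (4.1), it is enough to show that $p(\mathbb Rv)\gtrsim\lambda^{1/3}/N^4$ for every unit vector $v$. We may assume $p(\mathbb Rv)<1/2$. Then $f_v(w)-f_v(-w)=\langle w,Xv\rangle$ vanishes with positive probability. So $Xv=0$ and $f_v(w)=\frac12\sum_jv_j|\langle w,x_j\rangle|$.

Let $\eta=c_1\lambda^{1/3}/N^2$ with $c_1$ small, and join $i$ and $j$ when $s_{ij}\le\eta$. In each connected component $Q$, choose an index $i_Q$. Choose signs $\xi_j$ along a spanning tree so that the vectors $y_j=\xi_jx_j$ satisfy
$$
\|y_j-x_{i_Q}\|\le\theta:=\sqrt2N\eta\qquad(j\in Q).
$$
Put $u_Q=\sum_{j\in Q}v_jy_j$. If every $u_Q$ vanished, we would have $f_v=\sum_Q\sum_{j\in Q}v_j\psi_{x_{i_Q},y_j}$. Cauchy–Schwarz and (4.8) would then give $\lambda\le3N\theta^3<\lambda$. So we can fix $Q$ with $u_Q\ne0$.

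Let $t=c_2\eta/N^2$ with $c_2$ small. By (4.5), with probability at least $3/4$ we have $\alpha_{ij}>t$ for all $i\in Q$ and $j\notin Q$. Also, outside an event of probability at most $1/8+32N\theta^2\le1/4$,
$$
\|\zeta_{i_Q}\|>1/2,\qquad\|\xi_j\zeta_j-\zeta_{i_Q}\|<1/4\quad(j\in Q).
$$
Suppose that both events hold. The upward crossings of the functions $\langle w(\cdot),y_j\rangle$, $j\in Q$, then lie in an arc of length $\pi/3$. Their downward crossings lie in the antipodal arc.

If all components of $U$ through these upward crossings had length at most $t$, they would contain no other crossings. Summing (4.2) over them would give $u_Q=0$. Hence $|U|>t$ with probability at least $1/2$, and $p(\mathbb Rv)\ge t/(4\pi)$.

**Proof of (c).** Three nearby coplanar points are known to obstruct full rank [BRS26, Proposition A.3]. We need about $N/2$ such obstructions in one small region, together with labels that detect them.

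Let $n=N/2$. Take unit vectors $e_1,e_2$ at an angle $\theta\le1/2$, and orthonormal vectors $z_1,\dots,z_n$ orthogonal to both. With $s=\theta/\sqrt{\log N}$ and $r=\sqrt{1-s^2}$, put
$$
x_{l,a}=re_a+sz_l,\qquad 1\le l\le n,\quad a\in\{1,2\}.
$$
Class 1 consists of the $x_{l,1}$ with $l\le n/2$ and the $x_{l,2}$ with $l>n/2$. The other points form class 2. All inner products are positive, so $\gamma\ge\sqrt2$.

*The eigenvalue.* The entries of $H_\infty$ are $\kappa(\langle x,x'\rangle)$, where, by [CS09],
$$
\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi},\qquad\kappa''(t)=\frac1{2\pi\sqrt{1-t^2}} .
$$
The function $\kappa$ is nonnegative and increasing. Let $F(t)=\kappa(r^2t+s^2)-\kappa(r^2t)\geq 0$. Then $H_\infty=I_n\otimes A+J_n\otimes A'$, where
$$
A_{ab}=F(\langle e_a,e_b\rangle),\qquad A'_{ab}=\kappa(r^2\langle e_a,e_b\rangle).
$$
The matrix $A'$ is diagonally dominant, so it is positive semidefinite. Since $1-r^4\cos^2\theta\le3\theta^2$,
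$$
\lambda\ge F(1)-F(\cos\theta)=\int_{r^2\cos\theta}^{r^2}\int_0^{s^2}\kappa''(x+y)\,dy\,dx\ge\frac{r^2(1-\cos\theta)s^2}{2\sqrt3\,\pi\theta}\ge\frac{c_3\theta^3}{\log N}.
$$
Choose $\theta=(\lambda_0\log N/c_3)^{1/3}$. The assumption on $\lambda_0$ ensures $\theta\le1/2$.

*Non-separability.* A neuron $w$ cuts the dataset only if it cuts $\{e_1,e_2\}$, or if $r|\langle w,e_a\rangle|\le s\max_l|\langle w,z_l\rangle|$ for some $a$. This has probability $\lesssim\theta$.

Let $\Psi$ be the matrix with columns $(W_1^\top x_{l,1})_+-(W_1^\top x_{l,2})_+$. A neuron that does not cut the dataset gives a constant row of $\Psi$. So if $d_1\le cN/\theta$, Chernoff's bound gives $\operatorname{rank}\Psi\le n/10$ with probability at least $1-e^{-cN}$.

A separating hyperplane yields a vector in the row space of $\Psi$ that is positive on the first $n/2$ coordinates and negative on the rest. By Cover's count [Cov65], a subspace of $\mathbb R^n$ of dimension at most $n/10$ meets at most $\sum_{j\le n/10}\binom nj\le2^{n/2}$ open orthants. The columns of $\Psi$ are exchangeable, and permuting them preserves the rank. So on the event $\operatorname{rank}\Psi\le n/10$, each balanced sign pattern is met with the same probability. That probability is at most
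$$
2^{n/2}\Big/\binom n{n/2}\le(n+1)2^{-n/2}.\qquad∎
$$

### 4.4 Proof of Theorem 2.3: Gaussian mixtures

Fix a class $k$, with mean $\mu$ and points $x_j=\mu+\sigma z_j$. Put $b=\sqrt{2\log n}$ and $\rho=\sigma\sqrt d=\tau/b\to0$. Write
$$
x_j=(1+\sigma\langle\mu,z_j\rangle)(\mu-\rho a_j),\qquad a_j\perp\mu.
$$
By Gaussian concentration and a union bound, with probability $1-o(1)$ the scalar factors are all $1+O(d^{-1/2})$, and
$$
\max_{i,j}\big|\langle a_i,a_j\rangle-\mathbf 1\{i=j\}\big|=O\big(\sqrt{\log n/d}\big)=o(1/\log n).\tag{4.9}
$$
Almost surely, any $d$ of the points are linearly independent. We condition on data with these properties.

Write a neuron as $w=s\mu+y$ with $y\perp\mu$, and put $g_j=\langle y,a_j\rangle$. The variable $s$ is standard Gaussian and independent of $(g_j)$. The neuron is positive on $x_j$ exactly when $s>\rho g_j$. By (4.9), $\max_j|g_j|\le(1+o(1))b$, both in expectation and with probability $1-o(1)$. Also by (4.9), the densities of $g_j$ on $[-b,b]$ and of $(g_i,g_j)$ on $[-b,b]^2$, $i\neq j$, are uniformly $1+o(1)$ times the standard Gaussian densities.

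**Lower bound.** The function $t\mapsto\mathbb P(|s|\le t)$ is concave on $[0,\infty)$ and vanishes at zero. By Jensen's inequality,
$$
\mathbb P\big(|s|\le\rho\max_j|g_j|\big)\le(1+o(1))\omega .
$$
So a neuron cuts the class with probability at most $(1+o(1))\omega$. It is nonzero on the class with probability at most $(1+\omega)/2+o(1)$.

For $\Phi_k$ to have rank $n$, at least $n-d$ neurons must cut the class and at least $n$ must be nonzero on it. If $d_1\le(1-\varepsilon)d_*$, one of these binomial counts falls short with probability $1-o(1)$. Given the directions of the data, the norms have a density. So $\mathcal{NC}$ fails by Lemma 5.2.

**Upper bound.** Let $\eta=\varepsilon/10$. Call a neuron *inner* if $|s|\le(1-\eta)\tau$. Call it *full* if $s>\tau$ and it is positive on the whole class. These disjoint events have probabilities at least $(1-\eta)\omega$ and $(1-\omega)/2-o(1)$.

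*Step 1: inner neurons almost always raise the rank.* We claim that, uniformly over $v\in\mathbb R^n$ whose support $S$ has size at least $n/\log n$,
$$
\mathbb P(f_v(w)=0\mid w\text{ is inner})=o(1).\tag{4.10}
$$
Consider only the points in $S$, and let $V=\mathbb Rv$. For fixed $y$, the numbers $g_j$, $j\in S$, divide the axis of $u=s/\rho$ into gaps. Each gap lies in one chamber. By (4.2), two gaps in null chambers are separated by a linearly dependent set of points, and hence by more than $d$ of the $g_j$.

Cover $[0,(1-\eta)b]$ by consecutive intervals of standard Gaussian measure $(\log n)/|S|$, and reflect them about zero. On $[0,(1-\eta)b+1]$ the Gaussian density is at least $n^{-(1-\eta)^2-o(1)}$. So for large $n$ every interval has length at most $n^{-\eta/2}$. On each interval, the standard Gaussian density and the density of $u$ therefore vary by a factor $1+o(1)$. The two outermost intervals carry an $o(1)$ share of the inner neurons.

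Fix an integer $L$, and divide an interval into $L$ pieces of equal length. The number of $g_j$, $j\in S$, in a piece has mean $(1+o(1))(\log n)/L$. By the estimate on the joint densities, its variance is $o(\log^2n)$. So with probability $1-o(1)$, each piece of this interval contains some $g_j$, and the interval contains at most $2\log n\le d$ of them.

In that case at most one null gap meets the interval, and this gap meets at most two pieces. Averaging over the intervals bounds the probability in (4.10) by $2/L+o(1)$. Since $L$ is arbitrary, (4.10) follows.

*Step 2: the rank exceeds $n-n/\log n$.* Consider the first $\lceil(1+\varepsilon/2)d_*\rceil$ neurons. Let $m_1$ of them be inner and $m_2$ full. With probability $1-o(1)$,
$$
m_1\ge(1+\varepsilon/4)(n-d),\qquad m_1+m_2\ge(1+\varepsilon/4)n .
$$
These inequalities imply $m_1\ge n-\min\{m_2,d\}+c_0\varepsilon n/4$.

Condition on the types of the neurons. The full neurons have rows $w^\top X_k$, with absolutely continuous $w$, so almost surely they give rank $\min\{m_2,d\}$. Now reveal the inner neurons one at a time. A kernel of dimension at least $n/\log n$ contains a vector to which (4.10) applies. While the kernel is this large, the expected number of the first $2n$ inner neurons that fail to raise the rank is therefore $o(n)$. By Markov's inequality, the dimension drops below $n/\log n$ with probability $1-o(1)$.

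*Step 3: the rank reaches $n$.* By (4.9), the pairwise angles within the class are $(\sqrt2+o(1))\rho$. By Lemma 4.2, each new neuron raises a deficient rank with probability at least $c\rho\ge c\omega/b$. At least $\varepsilon d_*/3\ge\varepsilon c_0n/(3\omega)$ neurons remain. The product of these two bounds has order $n/\sqrt{\log n}$, which is much larger than $n/\log n$. Comparison with a binomial variable gives $\operatorname{rank}\Phi_k=n$ with probability $1-o(1)$.

*Step 4: the inequalities in (2.1).* Let $l\ne k$. The event $\langle w,\mu_k\rangle\le-\tau-1$, $\langle w,\mu_l\rangle\ge\tau+1$ has probability bounded below in terms of $c_0$. On this event, apart from probability $o(1)$, the neuron vanishes on class $k$ and is positive on all of class $l$. So with probability $1-o(1)$ the layer contains such a neuron for every $l\neq k$.

By Step 3 we can solve $\Phi_k^\top\beta_k=\mathbf 1_n$. Now subtract a large number from the coordinates of $\beta_k$ that belong to these neurons. This keeps the equalities and enforces the inequalities in (2.1). A union bound over $k$ completes the proof. ∎

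## 5 Appendix

The proof of the first lemma follows a classical idea: dimension-free maximal inequalities can be obtained by comparison with heat flow [SS83]. The way we sum its bounds in Proposition 4.1 is a form of the Stein–Weiss addition of weak-type estimates [SW69].

**Lemma 5.1 (Maximal inequality).** Let $(g_1,\dots,g_k)$ be a centered Gaussian vector with unit variances and arbitrary correlations. Put
$$
Y=\sup_{u>0}\frac{|\{j:|g_j|\le u\}|}{ku}.
$$
Then $\mathbb P(Y>A)\le15/A$ for $A>0$, and $\mathbb EY^q\le15/(1-q)$ for $0<q<1$.

**Proof.** We may assume $A\ge1$. Let $Z(t)$ be a Brownian motion in $\mathbb R^k$ with the covariance of $g$, and take $g=Z(1)$. The process
$$
M_t=\frac1k\sum_j\frac1{\sqrt{1-t}}\exp\Big(-\frac{Z_j(t)^2}{2(1-t)}\Big),\qquad0\le t<1,
$$
is a nonnegative martingale with $M_0=1$. By Doob's inequality, $\mathbb P(\sup_tM_t\ge y)\le1/y$.

On the event $Y>A$, choose a rational $u\in(0,1)$, as a function of $g$, such that $S=\{j:|g_j|\le u\}$ has more than $Aku$ elements. Given $g$, the variable $Z_j(1-u^2)$ has mean $(1-u^2)g_j$ and variance $u^2(1-u^2)$. For $j\in S$ its second moment is thus at most $2u^2$. So with conditional probability at least $1/2$, the average of $Z_j(1-u^2)^2$ over $S$ is at most $4u^2$. In that case Jensen's inequality gives
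$$
M_{1-u^2}\ge\frac{|S|}{ku}e^{-2}>Ae^{-2}.
$$
Hence $\mathbb P(Y>A)\le2e^2/A\le15/A$. Integrating this tail gives $\mathbb EY^q\le15^q/(1-q)$. ∎

**Lemma 5.2 (Generic norms).** Fix the directions of the data. For Lebesgue-almost all norms, almost surely, the equation $\Phi_k^\top\beta=\mathbf 1_n$ is solvable only if $\operatorname{rank}\Phi_k=n$.

**Proof.** Let $\hat\Phi_k$ be the feature matrix of the normalized points. It has the same rank as $\Phi_k$. The equation is solvable exactly when $(1/\|x_{ki}\|)_{i\le n}$ lies in the row space of $\hat\Phi_k$. This space does not depend on the norms. If it is a proper subspace, the norms that satisfy the condition form a null set. Fubini's theorem completes the proof. ∎
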